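# Learning the Weights of a Spiking Neuron in Parallel with a Fluctuating Resting Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruf and Schmitt showed that one synapse of a noise-free spiking neuron can learn its weight from the difference between an actual and a desired firing time. We ask which fluctuations of the resting potential allow all synapses to learn in this way at once. We consider excitatory synapses with linearly rising potentials and an additive extension of their rule. The gap between resting potential and threshold is drawn anew in each learning cycle from a bounded density with bounded support. For a teacher with independent fluctuations of the same law, and learning rate $\eta/m$ in cycle $m$, the answer is exact. If the density is strictly decreasing, the weights converge almost surely to their target, for any number of synapses and any training set that determines the target. For every other density there are two stimuli on five synapses that determine the target, but for which the probability of convergence is zero. With a strictly decreasing density, any target can also be learned from one repeated pattern with two spikes per synapse.

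**Key words:** Hebbian learning, law of demand, noise, spiking neuron, supervised learning, temporal coding

## 1. Introduction

In the monosynaptic model of Ruf and Schmitt [10], a synapse receives two spikes in each learning cycle. Its weight changes by $\eta(t_v-t_0)$, where $t_0$ is the time of the second spike and $t_v$ is the firing time of the neuron. For a sufficiently small learning rate $\eta$, the weight converges to the gap between resting potential and threshold divided by the interval between the two spikes.

With several synapses, one timing error has to serve many weights. Ruf and Schmitt therefore turn to a different procedure, which uses forced firing, inhibition and normalization. They also point out that the background input which sets the resting potential makes it noisy, and they propose to keep this noise small.

In this article we ask whether this noise can resolve the difficulty with several synapses. If the gap varies between cycles, the neuron fires at different stages of the same stimulus, and different sets of synapses contribute to its spike. We show that the outcome depends on the shape of the distribution of the gap. Among bounded densities with bounded support, the strictly decreasing ones are exactly those that guarantee learning from an independently fluctuating teacher. In particular, a fluctuation whose density peaks at some distance below threshold gives no such guarantee, however narrow it is.

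Rules that subtract a presynaptic trace at the actual and at the desired firing time are well known. ReSuMe [7] is an example, and the INST rule of Gardner and Grüning [2] has the form of our rule with the opposite sign. Convergence results are available for other procedures, such as perceptron-type algorithms for spike times [4], likelihood ascent for stochastic neurons [6], and an unsupervised rule that selects the most active input [1]. Legenstein and Maass [3] showed that supervised spike-timing-dependent plasticity can fail in the worst case, and characterized the input statistics for which it converges on average in a linear Poisson neuron. We instead characterize the noise of the neuron under which learning succeeds for all inputs. We know of no earlier result of this kind.

The positive direction rests on an idea from economics. If weights are read as prices and the gap as income, our rule becomes a price adjustment process. Hildenbrand [5] proved that a decreasing income density makes market demand monotone, and Lemma 1 below is a quantitative version of his result for our setting. Its consequences for learning, and the converse by means of spike patterns, are the contributions of this article.

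Section 2 describes the model. Section 3 proves convergence for strictly decreasing densities, including learning from a single pattern and, under stronger assumptions, with a constant rate. Section 4 shows that every other density in our class can fail.

## 2. Basic Assumptions and Definitions

We consider a neuron $v$ with $n$ excitatory synapses and a weight vector $w\in W=[w_{\min},w_{\max}]^n$, where $0<w_{\min}<w_{\max}$. The target $\widetilde w$ lies in the interior of $W$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values.

A *stimulus* assigns to each synapse $i$ a finite set $F_i\subset[0,\infty)$ of arrival times, not all of these sets being empty. As in [10], the neuron fires once per cycle, while the postsynaptic potentials are in their linear segment. Its potential is thus $P^{\rm rest}+w\cdot x(t)$, where

$$x_i(t)=\sum_{f\in F_i}\max(t-f,0).$$

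The *gap* is $\theta=\Theta-P^{\rm rest}$, where $\Theta$ is the threshold. It is constant during a cycle and is drawn in each cycle, independently of the stimulus and of the past, from a bounded density $\rho$ on $(0,\infty)$ with bounded support. Let $\theta_{\max}$ be the least number with $\Pr(\theta>\theta_{\max})=0$. We call $\rho$ *strictly decreasing* if, after a change on a null set, it is strictly decreasing on $(0,\theta_{\max})$.

The firing time $t_v=t(w,\theta)$ is the unique solution of $w\cdot x(t)=\theta$. The vector $z(w,\theta)=x(t(w,\theta))$ satisfies

$$w\cdot z(w,\theta)=\theta,\qquad \|z(w,\theta)\|_1\le K:=\theta_{\max}/w_{\min}.\tag{1}$$

In particular, a linear segment of length $K$ is sufficient.

A *training set* is a finite set of stimuli with positive probabilities, from which one is drawn independently in each cycle. We write $\mathrm E_s$ for the average over stimuli, and $G(w)=\mathrm E\,z(w,\theta)$ for the average over stimulus and gap. The training set *determines* $\widetilde w$ if no other vector in $W$ has almost surely the same firing time. By (1), this means that $u\cdot z(\widetilde w,\theta)=0$ almost surely only for $u=0$.

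In cycle $m=1,2,\dots$ each synapse receives a teaching time $t_{0,i}$ and applies the rule

$$\Delta w_i=\eta_m\bigl(x_i(t_v)-x_i(t_{0,i})\bigr).\tag{2}$$

The result is clipped to $[w_{\min},w_{\max}]$. If the synapse has received a single spike, which precedes both times, the change is $\eta_m(t_v-t_{0,i})$, as in [10]. A synapse needs no knowledge of any weight, of the gap, or of the other inputs. We denote the weights before cycle $m$ by $w^{(m)}$ and put $u^{(m)}=w^{(m)}-\widetilde w$.

Let $y_i=x_i(t_{0,i})$. The teaching is *unbiased* if $\|y\|_1\le K$ and the conditional mean of $y$, given the earlier cycles, is $G(\widetilde w)$. Two unbiased teachers will be used. Each sends one common time $t_0$ to all synapses, and this signal evokes no potential.

- The *independent teacher* sends $t_0=t(\widetilde w,\theta')$, where $\theta'$ is an independent gap with density $\rho$. It is a second neuron with weights $\widetilde w$ that receives the same stimulus.
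- The *matched teacher* sends $t_0=t(\widetilde w,\theta)$, using the current gap of $v$.

## 3. Learning with a Decreasing Density

For a fixed gap, a step of rule (2) may point away from the target. The following lemma shows that this cannot happen on average over an interval of gaps that begins at zero.

**LEMMA 1.** *For every stimulus, all $w,w'\in W$ and all $a>0$, the vector $D(\theta)=z(w,\theta)-z(w',\theta)$ satisfies*

$$\int_0^a (w'-w)\cdot D(\theta)\,d\theta\ \ge\ \tfrac12 w_{\min}^2\|D(a)\|_1^2,\tag{3}$$

$$w_{\min}\|D(a)\|_1\ \le\ |(w'-w)\cdot z(w',a)|\ \le\ w_{\max}\|D(a)\|_1.\tag{4}$$

*Proof.* Each $x_i$ is nondecreasing, so the components of $D(a)$ are all nonnegative or all nonpositive. By (1), $w\cdot D(a)=(w'-w)\cdot z(w',a)$. This gives (4).

Inequality (3) is symmetric in $w,w'$, so we may assume that $T=t(w,a)$ is at most $T'=t(w',a)$. Put $A(t)=w\cdot x(t)$, $B(t)=w'\cdot x(t)$ and $\phi=A-B$. The integrand in (3) is $\phi(t(w',\theta))-\phi(t(w,\theta))$. Substituting $\theta=B(t)$ in the first term and $\theta=A(t)$ in the second, we find that the integral equals

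$$\int_0^{T'}\phi\,dB-\int_0^{T}\phi\,dA=\int_T^{T'}\phi\,dB-\tfrac12\phi(T)^2.$$

Since $A(T)=B(T')=a$, we have $\frac12\phi(T)^2=\int_T^{T'}(a-B)\,dB$. Hence the integral equals $\int_T^{T'}(A-a)\,dB$.

For $t\ge T$ let $L(t)=\|x(t)-x(T)\|_1$. Then $A-a\ge w_{\min}L$ and $dB\ge w_{\min}\,dL$. The integral is therefore at least $\frac12w_{\min}^2L(T')^2$, which is (3). □

A nonincreasing density can be written as $\rho(\theta)=\nu((\theta,\infty))$ almost everywhere, with a finite measure $\nu$ on $(0,\theta_{\max}]$. Integrating (3) with respect to $\nu$ gives

$$\int (w'-w)\cdot D(\theta)\,\rho(\theta)\,d\theta\ \ge\ \tfrac12w_{\min}^2\int\|D(a)\|_1^2\,\nu(da).\tag{5}$$

**THEOREM 1.** *Let $\rho$ be strictly decreasing, let the training set determine $\widetilde w$, and let the teaching be unbiased. If the positive learning rates satisfy $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$, then rule (2) yields $w^{(m)}\to\widetilde w$ almost surely, for every initial vector in $W$.*

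*Proof.* Let $u=w-\widetilde w$. From (5) and (4) we obtain

$$-u\cdot\bigl(G(w)-G(\widetilde w)\bigr)\ \ge\ \frac{w_{\min}^2}{2w_{\max}^2}\,\mathrm E_s\int\bigl(u\cdot z(\widetilde w,a)\bigr)^2\nu(da).$$

The right side is a quadratic form in $u$. The measure $\nu$ gives positive mass to every open subinterval of $(0,\theta_{\max})$, and $z$ is continuous in $a$. So the form vanishes only if $u\cdot z(\widetilde w,a)=0$ for all stimuli and all $a\in(0,\theta_{\max})$, which implies $u=0$. It is therefore at least $\gamma\|u\|^2$ for some $\gamma>0$.

Clipping does not increase the distance to $\widetilde w$. Conditionally on the earlier cycles, we thus have

$$\mathrm E\|u^{(m+1)}\|^2\le(1-2\gamma\eta_m)\|u^{(m)}\|^2+4K^2\eta_m^2.$$

We conclude as in Robbins and Siegmund [9]. The sequence $\|u^{(m)}\|^2+4K^2\sum_{j\ge m}\eta_j^2$ is a nonnegative supermartingale, so $\|u^{(m)}\|$ converges almost surely. Summing expectations shows that $\sum\eta_m\|u^{(m)}\|^2<\infty$ almost surely. Since $\sum\eta_m=\infty$, the limit is zero. □

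We now dispense with the teacher neuron and return to the protocol of [10]. Synapse $i$ receives the same two spikes in every cycle, at times $t_i<t_{0,i}$. Both evoke a potential, and the second is the teaching time. Rule (2) becomes

$$\Delta w_i=\eta_m\cdot\begin{cases}t_i-t_{0,i}&\text{if }t_v\le t_i,\\ t_v-t_{0,i}&\text{if }t_i\le t_v\le t_{0,i},\\ 2(t_v-t_{0,i})&\text{if }t_{0,i}\le t_v.\end{cases}\tag{6}$$

The first case cannot occur with a single synapse. The factor 2 compensates for the doubled slope of that synapse's potential after its second spike.

**THEOREM 2.** *Let $\rho$ be strictly decreasing and let the learning rates be as in Theorem 1. Fix distinct times $t_1,\dots,t_n$ in $[0,\theta_{\max}/(2nw_{\max}))$. For every target $\widetilde w$ there are times $t_{0,i}>t_i$ such that repeating this one pattern under rule (6) yields $w^{(m)}\to\widetilde w$ almost surely, for every initial vector in $W$.*

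*Proof.* For $\tau\in[0,K]^n$ consider the stimulus with spikes at $t_i$ and $t_i+\tau_i$, counting a spike twice if $\tau_i=0$. Let $G_\tau$ be the corresponding function $G$. After the first spike the potential has slope at least $w_{\min}$, so the firing time depends continuously on $\tau$. By (1), $\tau\mapsto G_\tau(\widetilde w)$ is a continuous map of $[0,K]^n$ into itself. Brouwer's theorem provides a fixed point $\tau$, and we put $t_{0,i}=t_i+\tau_i$. Then $x_i(t_{0,i})=\tau_i$, so the teaching is unbiased.

Since $\widetilde w\cdot x(t)\le2nw_{\max}t$, we have $t(\widetilde w,\theta_{\max})>t_i$ for all $i$. Moreover, $\rho>0$ on $(0,\theta_{\max})$. Hence $t(\widetilde w,\theta)$ lies in each interval $(t_i,t_i+\epsilon)$ with positive probability. In particular, $\tau_i>0$.

Given $u\ne0$, choose $i$ with $u_i\neq0$ and $t_i$ minimal. For small $\epsilon$ we have $u\cdot x(t)=u_i(t-t_i)\ne0$ on $(t_i,t_i+\epsilon)$. Thus the pattern determines $\widetilde w$, and Theorem 1 applies. □

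For $n\ge2$, no pattern has this property when the gap is fixed. Convergence to $\widetilde w$ would require the change (6), which is continuous in $w$, to vanish at $\widetilde w$. It would then vanish at all points of $W$ on the hyperplane $w\cdot z(\widetilde w,\theta)=\theta$, because they have the same firing time.

With the matched teacher the learning rate can be kept constant. The admissible range has the form of the monosynaptic bound $w_{\min}^2/(\Theta-P^{\rm rest})$ of [10], and it does not depend on $n$.

**THEOREM 3.** *Suppose that $\rho(\theta)e^{\theta/\beta}$ is nonincreasing for some $\beta>0$. Use the matched teacher and a constant rate $0<\eta<w_{\min}^2/\beta$, and put $c=\eta(w_{\min}^2/\beta-\eta)$. Let each stimulus be chosen arbitrarily, depending on the earlier cycles but not on the current gap. Then*

$$\sum_{m\ge1}\mathrm E\bigl(t_v^{(m)}-t_0^{(m)}\bigr)^2\le\|u^{(1)}\|^2/c.$$

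*If the stimuli are drawn from a training set that determines $\widetilde w$, then also*

$$\mathrm E\|u^{(m+1)}\|^2\le(1-c\mu/w_{\max}^2)^m\|u^{(1)}\|^2,$$

*where $\mu>0$ is the least eigenvalue of $\mathrm E\,z(\widetilde w,\theta)z(\widetilde w,\theta)^{\top}$.*

*Proof.* The assumption on $\rho$ gives $\nu(da)\ge\rho(a)\,da/\beta$. The weight change before clipping is $\eta D$, where $D=z(w^{(m)},\theta)-z(\widetilde w,\theta)$. Conditionally on the past and the stimulus, (5) yields

$$\mathrm E\|u^{(m+1)}\|^2\le\|u^{(m)}\|^2-\frac{\eta w_{\min}^2}{\beta}\mathrm E\|D\|_1^2+\eta^2\mathrm E\|D\|^2\le\|u^{(m)}\|^2-c\,\mathrm E\|D\|_1^2.$$

Both firing times follow the first input spike, so $|t_v-t_0|\le\|D\|_1$. Summing over $m$ proves the first claim. For the second, average also over the stimulus and use (4), which gives $\mathrm E\|D\|_1^2\ge\mu\|u^{(m)}\|^2/w_{\max}^2$. □

Such densities arise naturally. Consider a leaky integrator with reset to zero whose constant background input drives it towards $V>\Theta$. Suppose that stimuli arrive at a uniformly random phase, and neglect the drift during a learning cycle. The gap then has density proportional to $1/(V-\Theta+\theta)$ on $(0,\Theta)$. This is strictly decreasing and satisfies the condition of Theorem 3 with $\beta=V$. Without the leak the density is uniform, and the next section applies instead.

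## 4. Failure for All Other Densities

The main result of this section is the converse of Theorem 1.

**THEOREM 4.** *Suppose that $\rho$ is not strictly decreasing. Let $n=5$ and $\widetilde w=(\omega,\dots,\omega)$ with any $\omega\in(w_{\min},w_{\max})$. There is a training set of two stimuli, each with one spike per synapse, that determines $\widetilde w$ and has the following property. Under rule (2) with the independent teacher and $\eta_m=\eta/m$,*

$$\Pr(w^{(m)}\to\widetilde w)=0$$

*for every $\eta>0$ and every initial vector in $W$.*

We first linearize $G$. If $t(\widetilde w,\theta)$ is not an arrival time, then $z(\cdot,\theta)$ is continuously differentiable near $\widetilde w$. Its derivative at $\widetilde w$ is $-\dot x\,x^\top/(\widetilde w\cdot\dot x)$, evaluated at $t(\widetilde w,\theta)$. For each stimulus this excludes only finitely many $\theta$. By (1) and (4), the functions $z(\cdot,\theta)$ have a common Lipschitz constant. Dominated convergence and the substitution $\theta=\widetilde w\cdot x(t)$ therefore give

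$$G(w)-G(w')=J(w-w')+o(\|w-w'\|)\quad\text{as }w,w'\to\widetilde w,\tag{7}$$

where

$$J=-\mathrm E_s\int\dot x(t)\,x(t)^\top\rho(\widetilde w\cdot x(t))\,dt.$$

The next lemma is a nonconvergence result of the type proved by Pemantle [8] and by Raimond and Tarrès [11]. Their theorems for saddle points require more smoothness than (7), so we give a direct proof.

**LEMMA 2.** *Use the independent teacher and $\eta_m=\eta/m$. Then $\Pr(w^{(m)}\to\widetilde w)=0$ under either of the following conditions.*

*(i) $J$ has a real eigenvalue $\lambda>0$.*

*(ii) For some vector $\ell$, the function $\ell\cdot G$ is constant near $\widetilde w$, and $\sigma^2:=\mathrm E_s\mathrm{Var}_\theta(\ell\cdot z(\widetilde w,\theta))$ is positive.*

*Proof.* Let $U$ be a small closed ball around $\widetilde w$ in the interior of $W$. If $m$ is large and $w^{(m)}\in U$, there is no clipping, and

$$w^{(m+1)}=w^{(m)}+\eta_m\bigl(G(w^{(m)})-G(\widetilde w)+\xi_m\bigr),$$

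where $\xi_m$ is bounded and has conditional mean zero.

Let $p_N(w)$ be the probability that the process, started from $w\in U$ in cycle $N$, stays in $U$ and converges to $\widetilde w$. It suffices to bound $p_N(w)$ by a constant smaller than 1, for all large $N$ and all $w\in U$. Indeed, Lévy's zero-one law then shows that, for each $N_0$, the event of converging to $\widetilde w$ while staying in $U$ from cycle $N_0$ on has probability zero.

Under (i), choose $\ell\ne0$ with $\ell^\top J=\lambda\ell^\top$ and define $\sigma^2$ as in (ii). If $\sigma=0$, then for each stimulus the piecewise linear function $\theta\mapsto\ell\cdot z(\widetilde w,\theta)$ is almost surely constant. Its derivative $\ell\cdot\dot x/(\widetilde w\cdot\dot x)$ then vanishes almost surely, which gives the contradiction $\ell^\top J=0$. So $\sigma>0$ in both cases. Since the teacher's gap is independent, the conditional variance of $\ell\cdot\xi_m$ is at least $\sigma^2$.

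Below, $c$ and $C$ denote positive constants that do not depend on $N$, $m$ or the starting vector.

*Case (i).* Choose $\kappa\in(0,\lambda)$ different from the real parts of all eigenvalues of $J$. Write $d=d_++d_-$ according to the invariant subspaces for real parts above and below $\kappa$. By Lyapunov's theorem these subspaces carry positive definite quadratic forms $q_+$ and $q_-$ whose derivatives along $\dot d=(J-\kappa I)d$ are positive definite and negative definite, respectively. For $\epsilon>0$ put

$$q(d)=q_+(d_+)-\epsilon q_-(d_-)=d^\top Hd,$$

with $H$ symmetric. Then $d^\top H(J-\kappa I)d\ge c\|d\|^2$.

Run two independent copies of the process from the same vector in cycle $N$, until one of them leaves $U$. Their difference satisfies $d_N=0$ and $d_{m+1}=d_m+\eta_m(g_m+\zeta_m)$, where $g_m$ is the difference of their values of $G$ and $\zeta_m$ is the difference of their noise terms.

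The vector $\ell$ annihilates the second subspace, so $q_+(d_+)\ge c(\ell\cdot d)^2$. We can therefore fix $\epsilon$ so small that the conditional mean of $q(\zeta_m)$ is at least a positive constant. By (7), we can then fix $U$ so small that $d_m^\top Hg_m-\kappa q(d_m)\ge c\|d_m\|^2$.

Let $\Pi_m=\prod_{N\le j<m}(1+2\kappa\eta_j)$ and $Q_m=q(d_m)/\Pi_m$. The increment $\Delta Q=Q_{m+1}-Q_m$ is given by

$$\Pi_{m+1}\Delta Q=2\eta_m\bigl(d_m^\top Hg_m-\kappa q(d_m)\bigr)+2\eta_m d_m^\top H\zeta_m+\eta_m^2q(g_m+\zeta_m).$$

Since $\|g_m\|\le C\|d_m\|$, for large $N$ we obtain, with conditional expectations,

$$\mathrm E\,\Delta Q\ge c\,\frac{\eta_m\|d_m\|^2+\eta_m^2}{\Pi_{m+1}},\qquad|\Delta Q|\le C\,\frac{\eta_m\|d_m\|+\eta_m^2}{\Pi_{m+1}}.$$

Consequently $|\Delta Q|\le C\eta_N$ and $(\Delta Q)^2\le C\eta_N\,\mathrm E\,\Delta Q$. Let $\alpha$ be a sufficiently small constant divided by $\eta_N$. The inequality $e^{-r}\le1-r+r^2$ for $|r|\le1$ gives

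$$\mathrm E\,e^{-\alpha\Delta Q}\le1-\tfrac{\alpha}{2}\mathrm E\,\Delta Q\le\exp\bigl(-c\,\eta_m^2/(\eta_N\Pi_{m+1})\bigr).$$

Hence

$$\exp\Bigl(-\alpha Q_m+\frac c{\eta_N}\sum_{N\le j<m}\frac{\eta_j^2}{\Pi_{j+1}}\Bigr),$$

stopped when a copy leaves $U$, is a nonnegative supermartingale with initial value 1. If both copies stay in $U$, then $Q_m\to0$. The terms with $N\le j<2N$ alone contribute at least $\eta_N\eta e^{-2\kappa\eta}/4$ to the sum. Fatou's lemma now gives $p_N(w)^2\le\exp(-c\eta e^{-2\kappa\eta}/4)<1$.

*Case (ii).* Choose $U$ so that $\ell\cdot G$ is constant on it. Then $X_m=\ell\cdot u^{(m)}$ is a martingale until the process leaves $U$. After that time continue $X_m$ with independent symmetric increments $\pm\sigma\eta_m$. All increments are bounded by $C\eta_m$ and have conditional variance at least $\sigma^2\eta_m^2$.

With $R=\sum_{m\ge N}\eta_m^2$, orthogonality of the increments and Burkholder's inequality give

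$$\mathrm EX_\infty^2\ge X_N^2+\sigma^2R,\qquad\mathrm EX_\infty^4\le C(X_N^4+R^2).$$

By the Cauchy-Schwarz inequality, $\Pr(X_\infty\ne0)\ge(\mathrm EX_\infty^2)^2/\mathrm EX_\infty^4\ge c$. Therefore $p_N(w)\le1-c$. □

*Proof of Theorem 4.* Let $0<\delta<h<T$. In the first stimulus, synapses $1,\dots,5$ receive their spikes at

$$T-h,\quad T+h,\quad T-\delta,\quad T+\delta,\quad 0.$$

The second stimulus exchanges synapse 1 with 2 and synapse 3 with 4. Each has probability $1/2$. We denote their vectors by $x(t)$ and $x^*(t)$.

Both stimuli have the same target potential $P(t)=\widetilde w\cdot x(t)$. Put $k=\omega h$ and $\theta_*=\omega(T+h)$. Any pair with $\theta_*>2k>0$ can be obtained in this way. We have

$$P(t)=\begin{cases}\theta_*+2\omega(t-T)&\text{on }[T-h,T-\delta],\\ \theta_*+4\omega(t-T)&\text{on }[T+\delta,T+h],\end{cases}$$

and $P$ is linear in between.

We claim that the stimuli determine $\widetilde w$ if the gap has positive probability in each of the intervals

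$$(\theta_*-2\omega\delta,\ \theta_*+4\omega\delta)\quad\text{and}\quad(\theta_*+4\omega\delta,\ \theta_*+4k).\tag{8}$$

Suppose that $u\cdot z(\widetilde w,\theta)=0$ almost surely. By piecewise linearity, $u\cdot x$ and $u\cdot x^*$ vanish on $[T-\delta,T+h]$. Their changes of slope at $T+\delta$ are $u_4$ and $u_3$, so both are zero. Then $u_5t+u_1(t-T+h)$ vanishes identically, and $T>h$ gives $u_1=u_5=0$. The second stimulus gives $u_2=0$. This proves the claim.

Now define

$$\ell_1=\frac{(1,-1,0,0,0)}{2h},\qquad\ell_2=\frac{(0,0,1,-1,0)}{2\delta},\qquad f_j=\ell_j\cdot x=-\ell_j\cdot x^*.$$

The function $f_1$ rises linearly from 0 to 1 on $[T-h,T+h]$, and $f_2$ does so on $[T-\delta,T+\delta]$. Both are constant elsewhere. We distinguish two cases.

*Case 1: $\rho$ is not almost everywhere equal to a nonincreasing function.* For $\theta>2k$ define

$$\Lambda_k(\theta)=\int_0^1(1-r)\bigl(\rho(\theta+4kr)-\rho(\theta-2kr)\bigr)\,dr.$$

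This function is continuous, so $O_k=\{\theta>2k:\Lambda_k(\theta)>0\}$ is an open subset of $(0,\theta_{\max})$. We show that some $O_k$ has positive probability.

Suppose first that an interval $(\theta_1,\theta_2)\subset(0,\theta_{\max})$ has probability zero, and take $\theta_2$ maximal. Then every interval $(\theta_2,\theta_2+\epsilon)$ has positive probability. For $2k<\theta_2-\theta_1$ we have $\theta_2\in O_k$, and the assertion follows.

Otherwise it suffices to find a nonempty $O_k$. If there were none, every smooth $\chi\ge0$ with compact support in $(0,\infty)$ would satisfy

$$0\ge\lim_{k\to0}\frac1k\int\chi\Lambda_k=-\int\rho\chi'.$$

The distributional derivative of $\rho$ would then be nonpositive, contrary to the assumption of this case.

We can thus fix $k$ and a Lebesgue point $\theta_*\in O_k$ of $\rho$ with $\rho(\theta_*)>0$. For small $\delta$, both intervals in (8) have positive probability: the first because $\rho(\theta_*)>0$, and the second because $\Lambda_k(\theta_*)>0$.

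The matrix $J$ commutes with the exchange of synapses, so it preserves the plane spanned by the orthogonal vectors $\ell_1,\ell_2$. Its determinant on this plane has the sign of $\det M$, where

$$M_{ij}=-\ell_i^\top J\ell_j=\int\dot f_i(t)f_j(t)\rho(P(t))\,dt.$$

Let $\delta\to0$. Since $\theta_*$ is a Lebesgue point, $M_{21}$ and $M_{22}$ both tend to $\rho(\theta_*)/2$. The entries $M_{11},M_{12}$ remain bounded, and

$$M_{11}-M_{12}=\frac1{2h}\int_{T-h}^{T+h}(f_1-f_2)\rho(P)\,dt\ \longrightarrow\ -\tfrac14\Lambda_k(\theta_*).$$

Hence $\det M\to-\rho(\theta_*)\Lambda_k(\theta_*)/8<0$. For small $\delta$, the matrix $J$ therefore has a positive real eigenvalue, and Lemma 2(i) applies.

*Case 2: $\rho$ is nonincreasing, after a change on a null set, but not strictly decreasing.* Then $\rho$ equals a constant $\rho_0>0$ on some open interval $I\subset(0,\theta_{\max})$. Choose $\theta_*,k$ with $[\theta_*-2k,\theta_*+4k]\subset I$, and let $\delta=h/2$. Both intervals in (8) have positive probability.

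Put $\ell=\ell_1-\ell_2$ and $\phi=f_1-f_2$. The function $\phi$ vanishes outside $[T-h,T+h]$. It is not constant on that interval, where the target firing time has a positive density. Thus $\sigma>0$.

Let $S(a)=\Pr(\theta>a)$. Since $\Pr(t_v>t)=S(w\cdot x(t))$ for the first stimulus, and likewise for the second,

$$\ell\cdot G(w)=\tfrac12\int_{T-h}^{T+h}\dot\phi\,\bigl(S(w\cdot x)-S(w\cdot x^*)\bigr)\,dt.$$

For $w$ near $\widetilde w$, both arguments of $S$ lie in $I$, where $S$ has slope $-\rho_0$. The difference in brackets is then $-\rho_0\,w\cdot(x-x^*)$, which is a linear combination of $f_1$ and $f_2$.

Now $\dot\phi$ is even about $T$ and has integral zero, while each $f_j-\frac12$ is odd about $T$. Hence $\int\dot\phi f_j\,dt=0$ for $j=1,2$. It follows that $\ell\cdot G=0$ near $\widetilde w$, and Lemma 2(ii) applies. □

In Case 1 the matched teacher does not remove the instability. Take a constant rate $\eta$ and start at $\widetilde w+\epsilon b$, where $Jb=\lambda b$ with $\lambda>0$ and $b\neq0$. For fixed $m$, the error remains $O(\epsilon)$ by (4), so (7) gives

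$$\mathrm E\,u^{(m+1)}=\epsilon(1+\eta\lambda)^mb+o(\epsilon).$$

Thus no bound $\mathrm E\|u^{(m)}\|^2\le C\|u^{(1)}\|^2$ holds uniformly in $m$ and the initial vector, whatever the rate.

## 5. Conclusions

Theorems 1 and 4 identify the fluctuations under which the additive rule (2) always learns a determined target from an independent teacher with rates $\eta/m$. Among bounded densities with bounded support, these are exactly the strictly decreasing ones. The same fluctuations let one repeated pattern store an entire weight vector, without forced firing, inhibition or normalization. For two or more synapses, the rule cannot do this with a fixed gap.

Our analysis is confined to excitatory synapses, one output spike per cycle, and a resting potential that is constant within a cycle. It does not cover faster noise or decaying postsynaptic potentials. Also, the counterexample uses two stimuli. We do not know which densities other than the strictly decreasing ones permit learning from a single pattern.
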